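\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\cT}{\mathcal T}
\newcommand{\dist}{\operatorname{dist}}

\title{\textbf{The integral-turnpike property around a set:\\
a short proof, under two conditions implicit in the original one}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We first prove the integral-turnpike theorem of Tr\'elat and Zhang, for
non-autonomous problems in Banach spaces with bounded running cost and general
terminal constraints, by a single chain of inequalities. Besides their four
assumptions, we use two conditions that their proof uses without stating them:
one on a passage to the limit, and one on the junction of two arcs. Both can
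always be met when the turnpike is a point. Then, for a prescribed initial
state, we obtain the turnpike property from optimality and reachability of the
turnpike set and from coercivity, without these conditions. Finally, we show by
two examples that the general theorem is false if either condition is omitted.
\end{abstract}

\section{Introduction}

The idea can be explained in a few words. Consider, for $T$ large, the problem
$$
\boxed{\ \inf\int_0^T f^0(t,y(t),u(t))\,dt,\quad\text{subject to}\quad
\dot y=A(t)y+f(t,y,u),\ }
$$
with constraints on $y(0)$ and $y(T)$. We may add a constant to $f^0$ and make it
nonnegative. Forgetting the terminal constraints and an initial piece $[0,\tau]$
of the time interval can then only lower the optimal cost. If a set $\cT$ can be
entered before time $\tau$, followed, and left shortly before time $T$, we get
$$
\boxed{\ \text{free optimum on }[\tau,T]\ \le\ \text{optimal cost}\ \le\
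\text{cost along }\cT\text{ on }[\tau,T]+O(1).\ }
$$
For a turnpike set, the two extreme members differ by $o(T)$. Everything that
lies between them therefore has the same limiting time average.

The turnpike phenomenon comes from mathematical economics \cite{DSS}; see
\cite{FG,TZu} for surveys. Turnpikes at a steady state or along a manifold are
often derived from dissipativity (see, e.g., \cite{FKJB,FFOSW}). The main result
of Tr\'elat and Zhang \cite[Theorem 1]{TZ} deals instead with an arbitrary closed
set, under assumptions $(H_1)$--$(H_4)$ recalled below. We know of no proof of it
other than theirs. From that proof we keep the classical competitor made of three
arcs (see also \cite[Section 2.2]{TZu}) and the idea of restricting a trajectory
to a subinterval. Normalizing the sign of the cost is a standard device (see,
e.g., \cite{OBV}). Our simplification is to compare all the values at finite
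horizon, against one fixed intermediate time. The auxiliary claim on limit values,
which is the longest computation in the proof of \cite{TZ}, is then not needed,
and both parts of the theorem follow from the same limit.

One point has to be made at the outset. With its quantifiers read literally,
\cite[Theorem 1]{TZ} is false, so we do not prove it in that reading. Its proof
applies $(H_2)$ to a trajectory that may change with the horizon, and applies
$(H_3)$ at a point that depends on the duration which $(H_3)$ is to provide. We
state these two uses as conditions $(C_1)$ and $(C_2)$, and add nothing else. We
thus obtain the theorem in the whole generality in which the original argument is
valid. References to \cite{TZ} are to its arXiv version.

Section \ref{sec2} contains the framework, the theorem and its proof, followed by
a variant for a prescribed initial state. Section \ref{sec3}, which that proof
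does not use, shows when $(C_1)$ and $(C_2)$ follow from the other assumptions,
and that they do not always. Section \ref{sec4} gathers some comments.

\section{An abstract setting and a short proof}\label{sec2}

Let $X$ and $U$ be reflexive Banach spaces, $E\subset X$ and $F\subset U$. The map
$f:\mathbb R\times X\times U\to X$ is continuous, and Lipschitz in $(y,u)$
uniformly in $t$. The function $f^0:\mathbb R\times X\times U\to\mathbb R$ is
continuous and bounded below. The operators $A(t)$ generate an evolution system
$\Phi$. A pair $(y,u)\in C([t_0,t_1];X)\times L^2(t_0,t_1;U)$ is
\emph{admissible} if it takes its values in $E\times F$ almost everywhere and
$$
y(t)=\Phi(t,t_0)y(t_0)+\int_{t_0}^t\Phi(t,s)f(s,y(s),u(s))\,ds,
\qquad t\in[t_0,t_1].
$$
On a half-line, we require this on every compact subinterval. Since
$\Phi(t,s)\Phi(s,r)=\Phi(t,r)$, restrictions and concatenations of admissible
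pairs are admissible. Set $C_{[t_0,t_1]}(y,u)=\int_{t_0}^{t_1}f^0(t,y(t),u(t))\,dt$.
Given any map $R$ with values in a Banach space, we study
$$
\boxed{\ (P_{[t_0,t_1]})\qquad\left\{\begin{array}{l}
J_{[t_0,t_1]}=\inf\frac1{t_1-t_0}C_{[t_0,t_1]}(y,u),\\[2mm]
(y,u)\text{ admissible},\quad R(t_0,y(t_0),t_1,y(t_1))=0.
\end{array}\right.}
$$
We write $V_{[t_0,t_1]}(x)$ for the same infimum with $R=0$ replaced by
$y(t_0)=x$, and $\bar J_{[t_0,t_1]}=\inf_{x\in X}V_{[t_0,t_1]}(x)$ for the infimum
over all admissible pairs. As in \cite{TZ}, we assume throughout that
$(P_{[t_0,t_1]})$ has optimal solutions and that the limits
$$
\bar J_{[t_0,+\infty)}=\lim_{t_1\to+\infty}\bar J_{[t_0,t_1]}\in\mathbb R,\qquad
V_{[t_0,+\infty)}(x)=\lim_{t_1\to+\infty}V_{[t_0,t_1]}(x)\in\mathbb R\cup\{+\infty\}
$$
exist. The four assumptions of \cite{TZ} concern a closed set $\cT\subset X$.

\begin{itemize}
\item[$(H_1)$.] (Turnpike set) $V_{[s,+\infty)}(x)=\bar J_{[s,+\infty)}$ for all
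$s\in\mathbb R$ and $x\in\cT$.

\item[$(H_2)$.] (Viability) For all $s\in\mathbb R$ and $x\in\cT$, some admissible
pair $(z,v)$ on $[s,+\infty)$ starts at $x$ and stays in $\cT$. Each such pair
satisfies $\frac1{t-s}C_{[s,t]}(z,v)\to V_{[s,+\infty)}(x)$ as $t\to+\infty$.

\item[$(H_3)$.] (Controllability) There are $\bar\delta_0,\bar\delta_1>0$ such
that, whenever $t_1>t_0+\bar\delta_0+\bar\delta_1$ and $y$ is optimal for
$(P_{[t_0,t_1]})$:
\begin{itemize}
\item an admissible pair joins $y(t_0)$ to $\cT$ on $[t_0,t_0+\delta_0]$, for some
$\delta_0\in(0,\bar\delta_0]$;
\item for each $x\in\cT$, an admissible pair joins $x$ to $y(t_1)$ on
$[t_1-\delta_1,t_1]$, for some $\delta_1=\delta_1(x)\in(0,\bar\delta_1]$.
\end{itemize}

\item[$(H_4)$.] (Coercivity) There are a distance $\dist(\cdot,\cT)$ to $\cT$ and
a continuous increasing $\beta:[0,+\infty)\to[0,+\infty)$ with $\beta(0)=0$ such
that, for each $t_0$, optimal trajectories $y$ of $(P_{[t_0,t_1]})$ satisfy
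$$
V_{[t_0,t_1]}(y(t_0))\ge\bar J_{[t_0,t_1]}
+\frac1{t_1-t_0}\int_{t_0}^{t_1}\beta(\dist(y(t),\cT))\,dt+o(1).
$$
As in \cite[(2.10)]{TZ}, the remainder tends to $0$ as $t_1\to+\infty$ along the
optimal trajectories under consideration.
\end{itemize}

We now specify how $(H_2)$ and $(H_3)$ are applied. Fix $t_0$ and set
$\tau=t_0+\bar\delta_0$. For each $t_1>\tau+\bar\delta_1$, choose an optimal
trajectory $y^{t_1}$ of $(P_{[t_0,t_1]})$. The first item of $(H_3)$, followed by
viability, gives an admissible pair $(z^{t_1},v^{t_1})$ on $[t_0,+\infty)$ with
$$
z^{t_1}(t_0)=y^{t_1}(t_0),\qquad z^{t_1}(t)\in\cT\quad\text{for all }t\ge\tau.
$$
We call it a \emph{reference pair}. We ask that these choices can be made in such
a way that the following holds.

\begin{itemize}
\item[$(C_1)$.] The limit in $(H_2)$ holds along the reference pairs:
$$
\frac1{t_1-\tau}C_{[\tau,t_1]}(z^{t_1},v^{t_1})-V_{[\tau,+\infty)}(z^{t_1}(\tau))
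\longrightarrow0\qquad\text{as }t_1\to+\infty.
$$
\item[$(C_2)$.] The final arc in $(H_3)$ fits on the reference pair: for each
$t_1$ and some $\delta_1\in(0,\bar\delta_1]$, an admissible pair joins
$z^{t_1}(t_1-\delta_1)$ to $y^{t_1}(t_1)$ on $[t_1-\delta_1,t_1]$.
\end{itemize}

\begin{remark}
In \cite{TZ}, both conditions are treated as part of $(H_2)$ and $(H_3)$.
Condition $(C_1)$ is formula (2.5) there, up to time intervals of bounded length.
Condition $(C_2)$ is the third item in the description of the competitor
$\widetilde y$. If the reference pair does not depend on $t_1$, then $(C_1)$ is
just $(H_2)$. If $\delta_1(x)$ does not depend on $x$, then $(C_2)$ is just $(H_3)$.
\end{remark}

\begin{theorem}\label{thm1}
Let $f^0$ be bounded on $\mathbb R\times E\times F$ and let $t_0\in\mathbb R$.
Assume $(H_1)$, $(H_2)$ and $(H_3)$, with $(C_1)$ and $(C_2)$.
\begin{enumerate}
\item[(i).] We have
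\begin{equation}\label{value}
\lim_{t_1\to+\infty}J_{[t_0,t_1]}=\bar J_{[t_0,+\infty)}.
\end{equation}
\item[(ii).] If $(H_4)$ also holds then, for any optimal trajectories $y$ of
$(P_{[t_0,t_1]})$,
\begin{equation}\label{turnpike}
\lim_{t_1\to+\infty}\frac1{t_1-t_0}\int_{t_0}^{t_1}\beta(\dist(y(t),\cT))\,dt=0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
Adding a constant to $f^0$ shifts all averaged costs by that constant, so we may
assume $0\le f^0\le M$ on $\mathbb R\times E\times F$. Let $T=t_1-t_0$ and let $y$
be any optimal trajectory of $(P_{[t_0,t_1]})$. Then
\begin{equation}\label{chain}
\begin{split}
(t_1-\tau)\bar J_{[\tau,t_1]}\ \le\ T\bar J_{[t_0,t_1]}\
&\le\ TV_{[t_0,t_1]}(y(t_0))\ \le\ TJ_{[t_0,t_1]}\\
&\le\ C_{[\tau,t_1]}(z^{t_1},v^{t_1})+M(\bar\delta_0+\bar\delta_1).
\end{split}
\end{equation}
The first inequality holds because restricting a pair to $[\tau,t_1]$ cannot
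increase its cost. The next two follow from the definitions and the optimality of
$y$. For the last one, follow the reference pair until $t_1-\delta_1$, and then
the arc given by $(C_2)$. This pair has the same endpoints as $y^{t_1}$, so it
satisfies $R=0$, and outside $[\tau,t_1-\delta_1]$ it costs at most
$M(\bar\delta_0+\bar\delta_1)$.

Divide \eqref{chain} by $T$ and let $t_1\to+\infty$. Both extreme members tend to
$\bar J_{[\tau,+\infty)}$: the left one by definition, the right one by $(C_1)$
and $(H_1)$. Hence $\bar J_{[t_0,t_1]}$, $V_{[t_0,t_1]}(y(t_0))$ and
$J_{[t_0,t_1]}$ have the same limit. This gives \eqref{value}. It also gives
\eqref{turnpike}, since $(H_4)$ bounds the nonnegative average in \eqref{turnpike}
by $V_{[t_0,t_1]}(y(t_0))-\bar J_{[t_0,t_1]}+o(1)$.
\end{proof}

\begin{remark}
The argument of \cite{TZ} rests on the claim
$\bar J_{[t_0+\delta_0,+\infty)}\le\bar J_{[t_0,+\infty)}$ (formula (2.7) there).
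It is proved separately, by taking a minimizer of the problem without terminal
constraints and expanding the difference of two averages. Neither the claim nor
that minimizer is used above. The equality
$\bar J_{[\tau,+\infty)}=\bar J_{[t_0,+\infty)}$ is instead a by-product of
\eqref{chain}.
\end{remark}

The chain shows that \eqref{turnpike} needs an upper bound on $V$ only, and not on
$J$. When the initial state is prescribed, we can therefore dispense with
viability, the final arc, the upper bound on $f^0$, and both $(C_1)$ and $(C_2)$.

\begin{theorem}\label{thm2}
Assume $(H_1)$. Suppose that an admissible pair of finite cost joins $y_0\in X$ to
$\cT$ on some interval $[t_0,s]$. Then
$V_{[t_0,+\infty)}(y_0)=\bar J_{[t_0,+\infty)}$. If $(H_4)$ also holds then,
whatever $R$ is, \eqref{turnpike} holds for optimal trajectories starting at $y_0$.
\end{theorem}

\begin{proof}
As $f^0$ is bounded below, we may assume $f^0\ge0$. Let $c$ be the cost of the
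given pair and $x\in\cT$ its endpoint. By restriction and concatenation, with
$T=t_1-t_0$,
$$
(t_1-s)\bar J_{[s,t_1]}\le T\bar J_{[t_0,t_1]}\le TV_{[t_0,t_1]}(y_0)
\le c+(t_1-s)V_{[s,t_1]}(x).
$$
After division by $T$, both extreme members tend to $\bar J_{[s,+\infty)}$, by
$(H_1)$. Thus $V_{[t_0,t_1]}(y_0)-\bar J_{[t_0,t_1]}\to0$, and $(H_4)$ gives
\eqref{turnpike}.
\end{proof}

\begin{remark}
The last inequality above is the one behind the classical monotonicity of limit
values along trajectories (see \cite{LS} and \cite[Lemma 1]{OBV}). For dissipative
problems with free final state, a turnpike result based on reachability is
\cite[Theorem 2]{FKJB}.
\end{remark}

\section{Relationship with the original assumptions}\label{sec3}

\subsection{When the two conditions are automatic}

\begin{proposition}\label{prop}
Assume $(H_2)$ and $(H_3)$.
\begin{itemize}
\item[(i).] Reference pairs satisfying $(C_1)$ exist if $R$ prescribes an initial
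state independent of $t_1$, or if $\cT$ is finite, or if the limit in $(H_2)$ for
$s=\tau$ is uniform over the pairs staying in $\cT$.
\item[(ii).] All reference pairs satisfy $(C_2)$ if, for each optimal trajectory,
the function $x\mapsto\delta_1(x)$ in $(H_3)$ can be chosen continuous on $\cT$.
This is the case if $\cT$ is finite.
\end{itemize}
\end{proposition}

\begin{proof}
$(i)$. In the first case, use the same reference pair for all $t_1$. In the
second, fix for each point of $\cT$ one pair on $[\tau,+\infty)$ that starts there
and stays in $\cT$, and continue the reference pairs by these after time $\tau$.
Only finitely many limits are then involved. In the third case any choice works.

$(ii)$. Since $t_1-\bar\delta_1>\tau$, the function
$h(s)=\delta_1(z^{t_1}(t_1-s))-s$ is defined and continuous on $[0,\bar\delta_1]$.
As $h(0)>0\ge h(\bar\delta_1)$, it vanishes at some $s\in(0,\bar\delta_1]$. Apply
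$(H_3)$ with $x=z^{t_1}(t_1-s)$.
\end{proof}

In particular, when $\cT$ is a point, as in \cite[Example 1 and Proposition 1]{TZ},
conditions $(C_1)$ and $(C_2)$ can be deleted from Theorem \ref{thm1}, for every
terminal constraint $R$.

\subsection{Neither condition can be omitted}

In both examples the control system is $\dot y=u$, and $\dist$ is given by the
norm.

\begin{example}\label{ex1}
\emph{Without $(C_1)$, both conclusions of Theorem \ref{thm1} may fail.}
Let $X=U=\ell^2$, with canonical basis $(e_n)_{n\ge1}$. Take the closed sets
$$
E=\bigcup_{n\ge1}[0,e_n],\qquad F=\{u\mid u_n\le0\text{ for all }n\},\qquad
\cT=\{e_n\mid n\ge1\},
$$
and the cost
$$
f^0(t,y,u)=\exp\Big(-\sum_{n\ge1}\max(t-n,0)\,|y_n|\Big)\in(0,1].
$$
It is continuous, since the sum has finitely many terms locally in $t$. We impose
$y(t_0)=e_N$ and $y(t_1)=0$, where $N$ is the least positive integer with
$N\ge t_1$.

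At any fixed point of $E\setminus\{0\}$, the running cost tends to $0$ as
$t\to+\infty$. Hence $\bar J_{[t_0,+\infty)}=0$, and $V_{[t_0,+\infty)}$ equals $0$
on $E\setminus\{0\}$, $1$ at the origin (which cannot be left), and $+\infty$
outside $E$. Trajectories in $\cT$ are constant, so $(H_1)$ and $(H_2)$ hold. One
can rest at $e_N$, and the control $-e_n/\delta$ joins $e_n$ to $0$ in any time
$\delta>0$. Thus the problem is feasible for every horizon, and $(H_3)$ and
$(C_2)$ hold with $\delta_0=\delta_1=1$.

An admissible trajectory starting at $e_N$ stays in $[0,e_N]$, where $f^0=1$ for
$t\le t_1$. Therefore every feasible pair is optimal, and
$$
J_{[t_0,t_1]}=V_{[t_0,t_1]}(e_N)=1.
$$
So \eqref{value} fails. Since $\dist(\cdot,\cT)\le1$ on $E$, assumption $(H_4)$
holds with $\beta(r)=r$ and the remainder $-\bar J_{[t_0,t_1]}$. Yet the optimal
trajectory that reaches $0$ at time $t_0+1$ and rests there has a mean distance to
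$\cT$ tending to $1$. So \eqref{turnpike} fails too.
\end{example}

\begin{example}\label{ex2}
\emph{Without $(C_2)$, \eqref{value} may fail, even for an autonomous problem in
the plane with fixed endpoints.} Let $X=U=\mathbb R^2$,
$L=\mathbb R\times\{0\}$, and
$$
a=(-1,0),\quad b=(1,0),\quad p=(0,1),\quad q=(1,2),\quad r=(0,4).
$$
Take $\cT=[p,q]\cup[q,r]\cup[r,p]$, $f^0(t,y,u)=\min(1,\dist(y,\cT))$, and
\begin{align*}
E&=L\cup[a,p]\cup\cT\cup[p,b],\\
F&=\{(1,1),(-1,2),(0,-3),(1,-1)\}\cup\{(\lambda,0)\mid\lambda>0\}.
\end{align*}
Note that $f^0=0$ on $\cT$ and $f^0=1$ on $L$. We impose $y(t_0)=a$ and $y(t_1)=b$.

Since $0\notin F$, an admissible trajectory spends a null set of times at the five
vertices. Inside an edge, its velocity is almost everywhere parallel to that edge.
Hence each of the segments $a\to p$, $p\to q$, $q\to r$, $r\to p$, $p\to b$ is
travelled in the indicated direction only, in time exactly $1$. The line $L$ is
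travelled to the right, at any positive speed.

It follows that $\bar J_{[t_0,t_1]}=0$, and that $V_{[t_0,+\infty)}$ equals $0$ at
the points from which $\cT$ can be reached, $1$ elsewhere in $E$, and $+\infty$
outside $E$. Assumptions $(H_1)$ and $(H_2)$ hold, and so does $(C_1)$, because
the cost vanishes on $\cT$. Assumption $(H_3)$ holds with $\bar\delta_0=1$ and
$\bar\delta_1=4$.

A trajectory from $a$ to $b$ either stays in $L$, or runs through $[a,p]$, turns
$k\ge0$ times around $\cT$ and runs through $[p,b]$. The first route is available
for every horizon and has mean cost $1$. The second takes time exactly $2+3k$. For
each horizon the cost thus takes one or two values, so optimal solutions exist, and
$$
J_{[t_0,t_1]}=1\qquad\text{whenever }t_1-t_0\notin\{2,5,8,\dots\}.
$$
So \eqref{value} fails.
\end{example}

\begin{remark}
Both mechanisms are known in other contexts. The difference between pointwise and
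uniform convergence of averaged values is central to the Tauberian theorems of
\cite{LS,OBV}. Effects of the phase of an optimal periodic orbit at the end of the
horizon appear in model predictive control \cite{MG}.
\end{remark}

\section{Conclusions and further comments}\label{sec4}

Under $(H_1)$--$(H_4)$, $(C_1)$ and $(C_2)$, and for a bounded running cost, the
convergence of the values and the integral-turnpike property both come from
\eqref{chain}. The same chain gives two extensions.

\paragraph{Bounded versus unbounded costs.}
The upper bound on $f^0$ served only to estimate the cost of the competitor on
$[t_0,\tau]$ and on $[t_1-\delta_1,t_1]$. In Theorem \ref{thm1} it can thus be
replaced by the requirement that these two costs be $o(t_1-t_0)$. A relaxation of
this kind is stated in \cite[Remarks 5 and 7]{TZ} for autonomous problems; here
autonomy is not needed.

\paragraph{Periodic terminal conditions.}
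The trajectory $y^{t_1}$ served only to provide endpoints satisfying $R=0$.
Suppose that the system is autonomous, that $R$ does not depend on its time
variables, and that $\delta_1(\cdot)$ can be chosen continuous. The endpoints and
the reference pair obtained for one horizon can then be kept for all larger ones,
the final arcs being translated in time and attached as in Proposition
\ref{prop}(ii). In this situation, which includes the constraint $y(t_0)=y(t_1)$,
Theorem \ref{thm1} holds without assuming $(C_1)$ and $(C_2)$.

\end{document}
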